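\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Oad}{\mathcal O_{ad}}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathbb T}
\newcommand{\Gout}{\Gamma_{\rm out}}
\newcommand{\step}[2]{\smallskip\noindent{\it Step #1:} #2.}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Vortex-maximizing obstacles]{Vortex-Maximizing Obstacles for the Navier--Stokes Flow without a Cone Condition: Existence, and Regularity for Calm Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximization of vorticity, penalized by perimeter, in a two-dimensional stationary Navier--Stokes flow with a convective outflow condition. The unknown is one obstacle of given area, confined to a convex region inside a channel. Simon and Notsu obtained an optimal shape under a uniform cone condition and a smallness condition on the data. We drop both conditions and show that an optimal obstacle exists in the closure of the class of Jordan obstacles, with the relaxed perimeter. Our main result assumes that the body force is calm, that is, the optimal value drops at most linearly when the force is perturbed. Every optimal obstacle is then bounded by one closed curve, possibly touching itself, which is locally $C^{1,1/4}$ away from finitely many cusps. Calmness follows from the smallness condition, and it holds for a dense set of forces at every Reynolds number. If, in addition, a disc of the given area fits in the region and the perimeter weight is large in terms of the data and the calmness constant, then every optimal obstacle is a $C^{1,1/4}$ Jordan domain.
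\end{abstract}
\subjclass[2020]{35Q30, 49Q10, 49J20, 49N60}
\keywords{Navier--Stokes equations, convective boundary condition, shape optimization, regularity of optimal shapes}
\maketitle

\section*{Introduction}

Existence proofs in fluid shape design usually place a uniform geometric restriction on the competing shapes. The restriction gives compactness, but the resulting optimum may depend on it, and any regularity of that optimum has been assumed from the start. In this paper we remove such a restriction from a problem of vortex maximization, and we derive regularity from optimality.

Let $D$ be a rectangular channel, $D_0\subset D$ a compact convex set, and $0<m<|D_0|$. Given $\alpha,\gamma>0$, we consider the problem
\begin{equation}\label{prob}
\min\{\G(K,u):=\alpha P(K)+J(u):\ K\subset D_0,\ |K|=m\},\qquad J(u)=-\frac\gamma2\int_\Omega|\nabla\times u|^2\,dx .
\end{equation}
Here $K$ is a single obstacle, $P(K)$ is its perimeter, and $u$ is a stationary Navier--Stokes flow in $\Omega=D\setminus K$. At the outlet, $u$ obeys one of the conditions of Bruneau and Fabrie \cite{BF}. If there are several flows around $K$, all of them compete.

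The problem is due to Simon and Notsu \cite{SN}. Their existence theorem \cite[Theorem 2.6]{SN} needs a uniform cone property of the domains and a smallness condition that makes the flow unique. Their shape derivative \cite[Theorem 3.6]{SN} needs, further, a $C^{1,1}$ obstacle. Of the cone property we keep only one consequence, namely that the obstacle stays at a fixed distance from $\partial D$. This is the role of $D_0$. We minimize over all limits of rectifiable Jordan obstacles with bounded perimeter, with $P$ extended by relaxation, and prove the following.
\begin{itemize}
\item An optimal pair exists for every viscosity, inflow and force (Theorem \ref{exist}).
\item If the force is calm in the sense of Definition \ref{calmdef}, every optimal obstacle is bounded by a closed curve, possibly touching itself, that is locally $C^{1,1/4}$ away from finitely many cusps (Theorem \ref{main}). Calmness holds if the smallness condition of \cite{SN} is imposed on our class. Without smallness it holds for a dense set of forces in $L^2$ (Proposition \ref{calm}).
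\item If the force is calm, $D_0$ contains a disc of area $m$, and $\alpha$ is large in terms of the data and the calmness constant, there are neither cusps nor self-contacts. Then \eqref{prob} is solvable among \emph{all} rectifiable Jordan obstacles (Corollary \ref{cor}).
\item If the force is calm and smooth and the optimal flow is nondegenerate, the boundary is $C^\infty$ away from cusps, self-contacts and $\partial D_0$, and the shape gradient of \cite{SN} is constant there (Proposition \ref{smooth}).
\end{itemize}

The existence part adapts a known idea. \v{S}ver\'ak \cite{Sv} showed that connectedness can replace the cone property for planar flows, and Francfort, Giacomini and Weady \cite{FGW} recently applied this to self-equilibrated obstacles. That approach gives compact optimal sets, with no information on their boundaries. Regularity of optimal shapes was proved for scalar equations by De Philippis, Lamboley, Pierre and Velichkov \cite{DLPV}, and by Chambolle, Lamboley, Lemenant and Stepanov \cite{CLLS}. From the latter we take the scheme in which small energy gives flatness and flatness gives decay of the energy. For the Stokes drag with Navier slip, Bucur, Chambolle, Giacomini and Nahon \cite{BCGN} proved that the optimal boundary in the plane is closed up to a null set. For Navier--Stokes flows, Garcke and Hecht \cite{GH} derived optimality conditions at rough minimizers with a unique state. We know of no earlier regularity theorem for optimal no-slip obstacles in a Navier--Stokes flow.

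Our main analytic tool, Lemma \ref{decay}, has close predecessors. Sharp decay rates for biharmonic functions in rough plane domains are due to Kondrat'ev, Kop\'a\v{c}ek, Lekveishvili and Oleinik \cite{KKLO,KO}. Labourie, Lemenant and Nahon \cite{LLN} recently found a monotonicity formula for such functions, and used it to split connected Griffith cracks into regular points, triple junctions and tips. We claim no novelty for the rates. We prove the version that we need by a weighted identity in the manner of Mayboroda and Maz'ya \cite{MM}.

The difficulty particular to \eqref{prob} is that the flow minimizes no energy, and a given flow may disappear when the obstacle is slightly changed. We therefore pull the flow around a competitor towards the optimal one by a damping force, as in data assimilation \cite{AOT}. A duality argument shows that this force is quadratically small, and calmness bounds its cost.

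Section \ref{s1} sets up the state equation around rough obstacles. Existence and calmness are treated in Section \ref{s2}, and regularity in Section \ref{s3}. Section \ref{s4} lists what remains open. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{s1}
\subsection{State equations and function spaces}
Let $D=(0,L)\times(0,H)$. Its left side is $\Gamma_{\rm in}$, its right side is $\Gout$, and the other two sides form $\Gamma_{\rm w}$. The data are $\nu>0$, $f\in L^2(D)^2$, and a solenoidal field $g_0\in H^1(D)^2$ that vanishes on $\Gamma_{\rm w}$. The state equations are
\begin{equation}\label{NS}
\left\{\begin{aligned}
&-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \dive u=0\quad\text{in }\Omega,\\
&u=g_0\ \text{ on }\Gamma_{\rm in},\qquad u=0\ \text{ on }\Gamma_{\rm w}\cup K,\\
&-pn+\nu\partial_nu=\tfrac12(u\cdot n)u\quad\text{on }\Gout .
\end{aligned}\right.
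\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(D)$, and $\|\cdot\|_q$ for the $L^q$ norm. Fix $r_0\in(0,1)$ with $\pi r_0^2<m$ and $2r_0<\dist(D_0,\partial D)$. Let $D_1$ be the open $r_0$-neighborhood of $D_0$. The space
\[
V=\{\varphi\in H^1(D)^2:\ \dive\varphi=0,\ \varphi=0\text{ on }\Gamma_{\rm in}\cup\Gamma_{\rm w}\}
\]
is normed by $\|\nabla\varphi\|$. For a continuum $K\subset D_0$, that is, a nonempty compact connected set, let $V(K)$ be the closure in $V$ of the fields that vanish near $K$. For a Lipschitz obstacle this is the usual no-slip space, with fields extended by zero. Each $v\in V(K)$ equals $\nabla^\perp\psi$ for a unique $\psi\in H^2(D)$ vanishing on $K$, which we call its stream function.

\begin{lmm}\label{circ}
Let $v\in V(K)$ and $x\in D_0$. For a.e.\ $s\in(0,r_0)$, the restrictions of $\psi$ and $\nabla\psi$ to $\partial B_s(x)$ are of class $H^1$ and vanish at every point of $K\cap\partial B_s(x)$. If this set is nonempty, then
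\[
\int_{\partial B_s(x)}\big(s^{-4}\psi^2+s^{-2}|\nabla\psi|^2\big)\le c\int_{\partial B_s(x)}|\nabla v|^2
\]
with an absolute constant $c$.
\end{lmm}
\begin{proof}
Since $K$ is connected, $\psi$ is an $H^2$ limit of functions vanishing near $K$. Along a subsequence, these functions and their gradients converge in $H^1(\partial B_s(x))$, hence uniformly, for a.e.\ $s$. Now apply the one-dimensional Poincar\'e inequality twice.
\end{proof}

\subsection{Weak solutions and their linearization}
Set
\[
b(w;u,\varphi)=\frac12\int_D\big[(w\cdot\nabla)u\cdot\varphi-(w\cdot\nabla)\varphi\cdot u\big]\,dx .
\]
For solenoidal $w$ and $\varphi\in V$, this equals $((w\cdot\nabla)u,\varphi)-\frac12\int_{\Gout}(w\cdot n)(u\cdot\varphi)$, which is the form used in \cite{SN}.

\begin{lmm}\label{hopf}
There is $g\in g_0+V$, vanishing on $D_1$, such that $|b(w;g,w)|\le\frac\nu2\|\nabla w\|^2$ for all $w\in V$.
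\end{lmm}
This is essentially \cite[Lemma 1.4]{SN}. The argument given there makes the $L^2(\Gout)$ norm of the extension small, which is impossible when the flux is nonzero. We therefore give a proof in Appendix \ref{appA}.

A \emph{flow around $K$ with force $f$} is a weak solution of \eqref{NS}, that is, a field $u\in g+V(K)$ such that
\begin{equation}\label{weak}
\nu(\nabla u,\nabla\varphi)+b(u;u,\varphi)=(f,\varphi)\qquad\forall\varphi\in V(K).
\end{equation}
Since $\nabla u=0$ a.e.\ on $K$, we have $J(u)=-\frac\gamma2\|\nabla\times u\|^2$.

\begin{prpstn}\label{state}
Let $K\subset D_0$ be a continuum, $M\ge0$ and $u_*\in L^2(D)^2$. There is a flow $u$ around $K$ with force $f+M(u_*-u)$. Every such flow satisfies $\|u\|_{H^1}\le c(1+\|f\|+M\|u_*-g\|)$, where $c$ does not depend on $K$.
\end{prpstn}
\begin{proof}
Put $\Phi(\varphi)=(f,\varphi)-\nu(\nabla g,\nabla\varphi)-b(g;g,\varphi)$ and test the equation with $w=u-g$. Since $b(\cdot;w,w)=0$, Lemma \ref{hopf} gives
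\begin{equation}\label{apr}
\tfrac\nu2\|\nabla w\|^2+M\|w\|^2\le\Phi(w)+M(u_*-g,w).
\end{equation}
This proves the bound. The same computation and Brouwer's theorem give bounded Galerkin approximations. The compact embedding $H^1(D)\subset L^4(D)$ allows us to pass to the limit.
\end{proof}

The linearization at $u$ is
\[
\cL_u(\delta,\varphi)=\nu(\nabla\delta,\nabla\varphi)+b(u;\delta,\varphi)+b(\delta;u,\varphi).
\]
By $\|\delta\|_4^2\le c\|\delta\|\|\nabla\delta\|$ and Young's inequality, there is $M$, depending on $u$ only through a bound for $\|u\|_{H^1}$, such that
\begin{equation}\label{gard}
\cL_u(\delta,\delta)+M\|\delta\|^2\ge\tfrac\nu2\|\nabla\delta\|^2\qquad\forall\delta\in V .
\end{equation}
Hence $\cL_u:V(K)\to V(K)^*$ is a Fredholm operator of index zero. We call the flow \emph{nondegenerate} if this operator is injective.

\begin{rmrk}\label{small}
Let $\mathcal N$ be the norm of $b$ on $V(K)^3$. The uniqueness condition of \cite{SN}, in the form used in the appendix of that paper, is
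\begin{equation}\label{U}
4\mathcal N\|\Phi\|_{V(K)^*}<\nu^2 .
\end{equation}
By \eqref{apr}, $\cL_u(\delta,\delta)\ge(\frac\nu2-\frac2\nu\mathcal N\|\Phi\|_{V(K)^*})\|\nabla\delta\|^2$ on $V(K)$. Thus \eqref{U} implies nondegeneracy. If \eqref{U} holds with $V$ in place of $V(K)$, it holds for every $K$.
\end{rmrk}

\section{Existence of Optimal Shapes}\label{s2}
In this section we define the admissible obstacles, solve \eqref{prob}, and study how the optimal value depends on the force.

\subsection{The set of admissible obstacles}
\begin{dfntn}
A \emph{classical obstacle} is a compact set $K\subset D_0$ of area $m$ bounded by a rectifiable Jordan curve. The set $\Oad$ consists of the Hausdorff limits $K$ of classical obstacles $K_n$ with $\sup_n\mathcal H^1(\partial K_n)<\infty$. The perimeter $P(K)$ is the infimum of $\liminf_n\mathcal H^1(\partial K_n)$ over all such sequences.
\end{dfntn}
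By a diagonal argument, some such sequence has $\mathcal H^1(\partial K_n)\to P(K)$. Parametrize $\partial K_n$ counterclockwise and with constant speed by $\sigma_n:\T\to D_0$, where $\T=\mathbb R/P(K)\mathbb Z$. A subsequence converges uniformly to a $1$-Lipschitz map $\sigma$. Any map obtained in this way is called a \emph{boundary curve} of $K$. Note that $\sigma$ runs along both sides of a part of $K$ that has zero thickness.

\begin{lmm}\label{comp}
Every $K\in\Oad$ is a continuum of area $m$. For each boundary curve, $\partial K\subset\sigma(\T)\subset K$, and off $\sigma(\T)$ the function $\chi_K$ is the winding number of $\sigma$. If $K$ is classical, then $P(K)=\mathcal H^1(\partial K)$. The sets $\{K\in\Oad:P(K)\le C\}$ are compact in the Hausdorff metric, and Hausdorff convergence in $\Oad$ implies $L^1$ convergence of the characteristic functions.
\end{lmm}
\begin{proof}
Near a point outside the null set $\sigma(\T)$, the winding numbers of $\sigma_n$ and $\sigma$ agree for large $n$. This gives the description of $K$ and, by dominated convergence, $|K|=m$. Connectedness passes to Hausdorff limits. We have $\mathcal H^1(\partial K)\le\mathcal H^1(\sigma(\T))\le P(K)$, and a constant sequence gives equality for classical $K$. Compactness follows from Blaschke's selection theorem and a diagonal argument. Finally, $K_n\to K$ implies $\limsup\chi_{K_n}\le\chi_K$, and the areas are equal.
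\end{proof}
The class is nonempty, since it contains a homothetic copy of $D_0$.

\subsection{Solvability of the optimization problem}
The next proposition is a version of \v{S}ver\'ak's theorem \cite{Sv} for our boundary conditions.

\begin{prpstn}\label{cont}
Let $K_n\to K$ in $\Oad$.

(i) If $w_n\in V(K_n)$ and $w_n\rightharpoonup w$ in $V$, then $w\in V(K)$.

(ii) Let $f_n\rightharpoonup f$ in $L^2$, and let $u_n$ be flows around $K_n$ with forces $f_n$. A subsequence converges strongly in $H^1$ to a flow around $K$ with force $f$.
\end{prpstn}
\begin{proof}
(i) Along a subsequence, the stream functions $\psi_n$ converge weakly in $H^2$ to some $\psi$ with $\nabla^\perp\psi=w$. Let $K^d$ be the $d$-neighborhood of $K$, with $d<r_0/3$. For large $n$ it is covered, with bounded overlap, by discs of radius $3d$ centered on $K_n$. Every circle of radius less than $r_0$ centered on $K_n$ meets $K_n$. Lemma \ref{circ} therefore gives, in the limit,
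\[
\int_{K^d}\big(d^{-4}\psi^2+d^{-2}|\nabla\psi|^2\big)\le c .
\]
Choose $\eta_d$ equal to $0$ near $K$ and to $1$ outside $K^d$, with $|\nabla^j\eta_d|\le cd^{-j}$ for $j\le2$. The fields $\nabla^\perp(\eta_d\psi)$ are bounded in $V(K)$ and tend to $w$ in $L^2$ as $d\to0$. Hence $w\in V(K)$.

(ii) By Proposition \ref{state} and (i), a subsequence of $w_n=u_n-g$ converges weakly to some $w\in V(K)$. A field vanishing near $K$ lies in $V(K_n)$ for large $n$, so $u=g+w$ satisfies \eqref{weak}. Moreover,
\[
\nu\|\nabla w_n\|^2=(f_n,w_n)-\nu(\nabla g,\nabla w_n)-b(u_n;g,w_n).
\]
The right side tends to the same expression for $u$, which equals $\nu\|\nabla w\|^2$. The convergence is thus strong.
\end{proof}

\begin{thrm}\label{exist}
For all $\nu,\alpha,\gamma>0$ and all $f$ and $g_0$ as above, $\G$ attains its minimum $\G^*(f)$ over the pairs $(K,u)$ in which $K\in\Oad$ and $u$ is a flow around $K$ with force $f$. If the flow around some optimal obstacle is unique, then $\G^*(f)$ is also the infimum over classical obstacles. The function $\G^*$ is sequentially weakly lower semicontinuous on $L^2(D)^2$.
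\end{thrm}
\begin{proof}
By Proposition \ref{state}, $J$ is bounded, so $P$ is bounded along a minimizing sequence. Lemma \ref{comp} and Proposition \ref{cont} give a limit pair. Along the sequence $P$ is lower semicontinuous and $J$ is continuous, so this pair is optimal. The same argument, applied to optimal pairs for $f_n\rightharpoonup f$, proves the last claim. For the second claim, apply Proposition \ref{cont} to classical obstacles $K_n\to K$ with $P(K_n)\to P(K)$.
\end{proof}

Let $P_0=\min_{\Oad}P$. For $f$ in a bounded set and every optimal $K$, the bound on $J$ gives
\begin{equation}\label{osc}
|\G^*(f)-\alpha P_0|\le c,\qquad P(K)\le P_0+c/\alpha ,
\end{equation}
with $c$ independent of $\alpha$.

\subsection{Calm forces}
The following notion comes from nonsmooth optimization \cite{Cl}. The density argument below is in the spirit of Ekeland \cite{Ek}.

\begin{dfntn}\label{calmdef}
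For a given $\alpha$, the force $f$ is \emph{$\Lambda$-calm} if $\G^*(f+h)\ge\G^*(f)-\Lambda\|h\|$ whenever $\|h\|\le1$. It is \emph{calm} if it is $\Lambda$-calm for some $\Lambda$.
\end{dfntn}

\begin{prpstn}\label{calm}
(i) For each $f_0\in L^2(D)^2$ there is $c_0>0$ such that, for all $\alpha>0$ and $\Lambda\ge c_0$, some $\Lambda$-calm force $f$ satisfies $\|f-f_0\|\le c_0/\Lambda$.

(ii) If the flow in every optimal pair for $f$ is nondegenerate, then $f$ is calm.

(iii) Suppose that all flows with force $f$ around obstacles in $\Oad$ are nondegenerate, as happens if \eqref{U} holds on $\Oad$. Then $f$ is $\Lambda$-calm with one $\Lambda$ for all $\alpha\ge1$.
\end{prpstn}
\begin{proof}
(i) By \eqref{osc}, some $c_0$ independent of $\alpha$ bounds the oscillation of $\G^*$ on the ball $\|f-f_0\|\le2$. By Theorem \ref{exist}, $\G^*(f)+\Lambda\|f-f_0\|$ has a minimizer $f$ on this ball. Comparison with $f_0$ gives $\|f-f_0\|\le c_0/\Lambda\le1$. Comparison with $f+h$ gives calmness.

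(ii), (iii) If the claim fails, there are $h_n$ with $\|h_n\|\le1$ and
\begin{equation}\label{notcalm}
\G^*(f+h_n)<\G^*(f)-n\|h_n\|,
\end{equation}
where in case (iii) the weight $\alpha\ge1$ may depend on $n$. By \eqref{osc}, $h_n\to0$. Along a subsequence, optimal pairs $(K_n,u_n)$ for $f+h_n$ converge to a pair $(K,u)$ with force $f$. In case (ii) this pair is optimal, by \eqref{notcalm}. So in both cases $u$ is nondegenerate.

For large $n$, the operators $\cL_{u_n}:V(K_n)\to V(K_n)^*$ have uniformly bounded inverses. Otherwise there are $\delta_n\in V(K_n)$ with $\|\nabla\delta_n\|=1$ whose images tend to zero. By Proposition \ref{cont}(i), any weak limit of $\delta_n$ lies in the kernel of $\cL_u$ on $V(K)$. Hence $\|\delta_n\|\to0$, which contradicts \eqref{gard}.

The contraction principle now gives $\delta_n\in V(K_n)$ with $\|\nabla\delta_n\|\le c\|h_n\|$ and
\[
\cL_{u_n}(\delta_n,\varphi)+b(\delta_n;\delta_n,\varphi)=-(h_n,\varphi)\qquad\forall\varphi\in V(K_n).
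\]
Then $u_n+\delta_n$ is a flow around $K_n$ with force $f$. So $\G^*(f)\le\G^*(f+h_n)+c\|h_n\|$, contrary to \eqref{notcalm}.
\end{proof}

\section{Regularity of Optimal Shapes}\label{s3}
Throughout this section, $\alpha\ge\alpha_*>0$, the force $f$ is $\Lambda$-calm, $(K,u)$ is an optimal pair, $w=u-g$, and $\sigma$ is a boundary curve of $K$. Constants may depend on $D,D_0,m,\nu,\gamma,g,\alpha_*,\Lambda$ and on a bound for $\|f\|$. They do not depend on $\alpha$ or on the pair. By \eqref{osc}, $P(K)\le c$.

\subsection{Decay of the energy}
We call $v\in V(K)$ a \emph{Stokes field with load} $F\in L^{7/4}(D)^2$ if $(\nabla v,\nabla\varphi)=(F,\varphi)$ for all $\varphi\in V(K)$ with compact support in $D_1$. Put
\[
e_v(x,r)=\int_{B_r(x)}|\nabla v|^2+r^{12/7},\qquad
Q(z)=\int_0^{2\pi}\Big(z_{\omega\omega}^2-\frac52z_\omega^2+\frac9{16}z^2\Big)d\omega .
\]
Suppose that $z\in H^2(\mathbb S^1)$ has a double zero $\omega_0$, that is, $z(\omega_0)=z'(\omega_0)=0$. Then $z$ extends from $(\omega_0,\omega_0+2\pi)$ to a $2\pi$-antiperiodic $H^2_{loc}$ function. Its frequencies $k$ lie in $\mathbb Z+\frac12$, where the symbol $(k^2-\frac14)(k^2-\frac94)$ of $Q$ is nonnegative. Hence $Q(z)\ge0$. Equality leaves only the frequencies $\pm\frac12,\pm\frac32$, and then
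\begin{equation}\label{tip}
z(\omega_0+\omega)=\sin^2\tfrac\omega2\,\big(a_1\cos\tfrac\omega2+a_2\sin\tfrac\omega2\big),\qquad0<\omega<2\pi .
\end{equation}
Unless it vanishes identically, such a function has no second double zero.

We say that a circle is \emph{balanced} if two points of $K$ cut it into arcs of angle at most $1.1\pi$.

\begin{lmm}\label{decay}
Let $v$ be a Stokes field with load $F$ and stream function $\psi$. Let $x\in K$ and $0<\rho\le r\le r_0$. With $c$ depending only on a bound for $\|F\|_{7/4}$, the following hold.

(i) $e_v(x,\rho)\le c(\rho/r)\,e_v(x,r)$.

(ii) The function $z(t,\omega)=e^{-3t/2}\psi(x+e^{t}(\cos\omega,\sin\omega))$ satisfies
\[
\int_{-\infty}^{\log(r_0/2)}\Big[Q(z(t,\cdot))+\int_0^{2\pi}\big(z_t^2+z_{tt}^2+z_{t\omega}^2\big)d\omega\Big]dt<\infty .
\]

(iii) If $\partial B_s(x)$ is balanced for all $s\in(\rho,r)$, then $e_v(x,\rho)\le c(\rho/r)^{3/2}e_v(x,r)$.
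\end{lmm}
The proof is in Appendix \ref{appB}. We shall apply the lemma to $w$ and to a family of adjoint states.

Take $M$ from \eqref{gard} and put $\cL=\cL_u+M(\cdot,\cdot)$. For $k\in L^2(D)^2$ with $\|k\|\le1$, and for $|\beta|\le1$, let
\[
l(\varphi)=(k,\varphi)+\beta(\nabla\times u,\nabla\times\varphi).
\]
The Lax--Milgram lemma gives $v\in V(K)$, with $\|\nabla v\|\le c$, such that $\cL(\varphi,v)=l(\varphi)$ for all $\varphi\in V(K)$. The residuals
\[
R(\varphi)=\nu(\nabla u,\nabla\varphi)+b(u;u,\varphi)-(f,\varphi),\qquad R^*(\varphi)=\cL(\varphi,v)-l(\varphi)
\]
are defined on $V$ and vanish on $V(K)$. If $\varphi\in V$ has compact support in $D_1$, integration by parts gives
\begin{equation}\label{res}
\begin{aligned}
R(\varphi)&=\nu(\nabla w,\nabla\varphi)-(F_1,\varphi),\\
R^*(\varphi)&=\nu(\nabla v,\nabla\varphi)-\beta(\nabla w,\nabla\varphi)-(F_2,\varphi).
\end{aligned}
\end{equation}
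Here $F_1$ and $F_2$ are sums of $L^2$ functions and of products of an $H^1$ function with an $L^2$ function, so $\|F_i\|_{7/4}\le c$. Thus $w$ and all these $v$ are Stokes fields with uniformly bounded loads. Write $e=e_w$, and let $E$ be the supremum of $e_w$ and of all these $e_v$. Lemma \ref{decay}(i) gives
\begin{equation}\label{lin}
r^2\le e(x,r)\le E(x,r)\le cr\qquad(x\in K,\ r\le r_0).
\end{equation}

\subsection{Comparison with straightened boundaries}
\begin{prpstn}\label{excess}
There is $r_1>0$ such that, if $x\in K$, $\rho\le r_1$ and $\sigma([t_1,t_2])\subset B_\rho(x)$, then
\[
t_2-t_1-|\sigma(t_2)-\sigma(t_1)|\le\frac c\alpha\,e(x,2\rho)^{1/2}E(x,2\rho)^{1/2}+c\rho^2 .
\]
\end{prpstn}
\begin{proof}
Denote the left side by $X$, and put $a=e(x,2\rho)^{1/2}$, $A=E(x,2\rho)^{1/2}$ and $B=B_\rho(x)$. Let $K_n$ and $\sigma_n$ be the sequences that define $\sigma$.

\step{1}{The competitor}
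Replace each maximal open arc of $\sigma_n$ in $B$ by its chord. The curve leaves $\overline B$, because $\pi\rho^2<m$. Hence each arc has distinct endpoints, and no two arcs have the same pair of endpoints. The endpoints of disjoint arcs cannot interlace on $\partial B$, so the open chords are disjoint. We thus obtain a Jordan curve, which lies in $D_0$ by convexity.

The closed region $\tilde K_n$ bounded by this curve coincides with $K_n$ outside $\overline B$, since winding numbers there are unchanged. For large $n$, the set $\sigma_n([t_1,t_2])$ lies in one of the replaced arcs. The triangle inequality then gives $\mathcal H^1(\partial\tilde K_n)\le P(K)-X+o(1)$.

We next restore the area. Since $0<m<|D_0|$, there is $\theta\in C_c^\infty(\operatorname{int}D_0)^2$ with $\int_K\dive\theta>1$. By Lemma \ref{comp}, $\theta$ can be chosen from a finite family that serves all obstacles with $P\le c$. For small $\tau$, the map $T_\tau=\mathrm{id}+\tau\theta$ is a diffeomorphism preserving $D_0$, and
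\[
|T_\tau\tilde K_n|=|\tilde K_n|+\tau\int_{\tilde K_n}\dive\theta+\tau^2\int_{\tilde K_n}\det\nabla\theta .
\]
If $r_1$ is small and $n$ is large, there is therefore $|\tau_n|\le c\rho^2$ with $|T_{\tau_n}\tilde K_n|=m$. Along a subsequence, $\tau_n\to\tau$ and $\tilde K_n\to\tilde K$, where $\tilde K$ is a continuum with $\tilde K\setminus\overline B=K\setminus\overline B$. Writing $T=T_\tau$, we get
\begin{equation}\label{gain}
K':=T\tilde K\in\Oad,\qquad P(K')\le P(K)-X+c\rho^2 .
\end{equation}

\step{2}{The damped flow}
By Proposition \ref{state}, there is a flow $u'$ around $K'$ with force $f+h$, where $h=M(u-u')$, and $\|u'\|_{H^1}\le c$. The Piola transform $\varphi^T=(\nabla T\varphi/\det\nabla T)\circ T^{-1}$ maps $V(\tilde K)$ onto $V(K')$ and fixes $g$. It satisfies
\[
\|(\nabla\varphi^T)\circ T-\nabla\varphi\|+\|\varphi^T\circ T-\varphi\|_4+\|\varphi^T-\varphi\|\le c\rho^2\|\varphi\|_{H^1}.
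\]
Define $\tilde w\in V(\tilde K)$ by $(g+\tilde w)^T=u'$, and put $\delta=\tilde w-w$. The residual of $u+\delta$ in the damped equation is
\begin{equation}\label{Rt}
\tilde R(\varphi)=R(\varphi)+\cL(\delta,\varphi)+b(\delta;\delta,\varphi),\qquad\varphi\in V.
\end{equation}
Testing the equation of $u'$ with $\varphi^T$ and changing variables, we find
\begin{equation}\label{piola}
|\tilde R(\varphi)|\le c\rho^2\|\nabla\varphi\|\qquad\forall\varphi\in V(\tilde K).
\end{equation}
In the same way,
\begin{equation}\label{piola2}
\|u'-u-\delta\|+|J(u')-J(u+\delta)|\le c\rho^2 .
\end{equation}

\step{3}{The energy estimate}
Let $\eta\in C_c^\infty(B_{2\rho}(x))$ equal $1$ near $\overline B$, with $|\nabla^j\eta|\le c\rho^{-j}$ for $j\le2$. For $y$ in $V(K)$ or in $V(\tilde K)$, with stream function $\psi$, put $y^\flat=\nabla^\perp(\eta\psi)$. The circles about $x$ with radii in $(\rho,2\rho)$ meet both $K$ and $\tilde K$, and $K\cup\overline B=\tilde K\cup\overline B$. With Lemma \ref{circ}, this gives
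\[
y-y^\flat\in V(K)\cap V(\tilde K),\qquad\|\nabla y^\flat\|\le c\|\nabla y\|_{L^2(B_{2\rho}(x))} .
\]
Put $d=\|\nabla\delta\|\le c$. Then $\|\nabla w^\flat\|\le ca$, $\|\nabla\tilde w^\flat\|\le c(a+d)$ and $\|\nabla v^\flat\|\le cA$.

If $\varphi\in V$ is supported in $B_{2\rho}(x)$, then $\|\varphi\|_{7/3}\le c\rho^{6/7}\|\nabla\varphi\|$. For such $\varphi$, \eqref{res} and \eqref{Rt} yield
\begin{equation}\label{loc}
|R(\varphi)|\le ca\|\nabla\varphi\|,\quad|R^*(\varphi)|\le cA\|\nabla\varphi\|,\quad|\tilde R(\varphi)|\le c(a+d)\|\nabla\varphi\| .
\end{equation}
Note that $\delta+w^\flat\in V(\tilde K)$ and $\delta-\tilde w^\flat\in V(K)$. Take $\varphi=\delta$ in \eqref{Rt} and use \eqref{gard}, \eqref{piola} and \eqref{loc}:
\[
\tfrac\nu2d^2\le\tilde R(\delta+w^\flat)-\tilde R(w^\flat)-R(\tilde w^\flat)\le c\rho^2+ca(a+d).
\]
Since $\rho\le a$, it follows that $d\le ca$.

\step{4}{Duality}
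We have $R(v)=0$ and $R^*(\delta)=R^*(\tilde w^\flat)$. Hence \eqref{Rt} gives
\[
l(\delta)=\cL(\delta,v)-R^*(\delta)=\tilde R(v-v^\flat)+\tilde R(v^\flat)-b(\delta;\delta,v)-R^*(\tilde w^\flat).
\]
The four terms are bounded by $c\rho^2$, $caA$, $ca^2$ and $caA$. Taking the supremum over $k$ and $\beta$, we obtain
\[
\|\delta\|+|(\nabla\times u,\nabla\times\delta)|\le caA .
\]
Together with \eqref{piola2} and $d\le ca$, this gives $\|h\|+|J(u')-J(u)|\le caA$. By \eqref{lin}, $\|h\|\le1$ if $r_1$ is small. Optimality and calmness now imply
\[
\alpha P(K)+J(u)=\G^*(f)\le\G^*(f+h)+\Lambda\|h\|\le\alpha P(K')+J(u)+caA .
\]
The claim follows from \eqref{gain}.
\end{proof}

Letting $\rho\to0$, we see that $\sigma$ is not constant on any interval. Define the excess
\[
X(t,r)=2r-|\sigma(t+r)-\sigma(t-r)| .
\]
For $x=\sigma(t)$ and $r\le r_1/2$, the proposition gives
\begin{equation}\label{X}
X(t,r)\le\frac c\alpha\,e(x,4r)^{1/2}E(x,4r)^{1/2}+cr^2 .
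\end{equation}

\begin{lmm}\label{epsreg}
There are $\mu_0,r_2>0$ with the following property. If $x=\sigma(t)$, $\rho\le r_2$ and $e(x,\rho)\le\mu_0\alpha^2\rho$, then $X(t,r)\le c\rho^{-1/2}r^{3/2}$ for all $r\le\rho$.
\end{lmm}
\begin{proof}
Suppose first that $X(t,2s)\le s/50$ for some $s$. Then $|\sigma(t\pm2s)-x|>s$, so there are $t-2s<t_-<t<t_+<t+2s$ with $\sigma(t_\pm)\in\partial B_s(x)$. Since $\sigma$ is $1$-Lipschitz,
\[
|\sigma(t_+)-\sigma(t_-)|\ge t_+-t_--X(t,2s)\ge1.98s>2s\sin(0.45\pi).
\]
So $\partial B_s(x)$ is balanced. By \eqref{X} and \eqref{lin}, there are therefore $c_1,r_2>0$ such that $\partial B_s(x)$ is balanced whenever $s\le r_2$ and $e(x,8s)\le c_1\alpha^2s$.

Choose $q\in(0,1/8)$ with $c(8q)^{3/2}\le q$, where $c$ is the constant of Lemma \ref{decay}(iii). Put $\mu_0=c_1q/8$. The hypothesis then makes all circles with $s\in[q\rho/8,\rho/8]$ balanced. Lemma \ref{decay}(iii) gives $e(x,q\rho)\le q\,e(x,\rho)$, so the hypothesis also holds at the radius $q\rho$. By induction, all circles with $s\le\rho/8$ are balanced.

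Applying Lemma \ref{decay}(iii) to $w$ and to all the adjoint states, we get $E(x,4r)\le c\rho^{-1/2}r^{3/2}$ for $r\le\rho/32$. Now use \eqref{X}. For $r>\rho/32$ the claim follows from $X\le2r$.
\end{proof}

\subsection{Structure of the optimal boundary}
We call $x\in K$ a \emph{cusp} if there are rays $H_r$ issuing from $x$ such that $\sup_{y\in K\cap B_r(x)}\dist(y,H_r)=o(r)$ as $r\to0$.

\begin{thrm}\label{main}
Let $f$ be $\Lambda$-calm, let $(K,u)$ be an optimal pair, and let $\sigma$ be a boundary curve of $K$.

(i) There is a finite set $\Sigma\subset\T$ such that $\sigma\in C^{1,1/4}_{loc}(\T\setminus\Sigma)$ and $|\sigma'|=1$ on $\T\setminus\Sigma$. Every point of $\sigma(\Sigma)$ is a cusp.

(ii) Suppose that $D_0$ contains a disc of area $m$. There is $\alpha_0$, depending only on $D,D_0,m,\nu,\gamma,g_0,\Lambda$ and a bound for $\|f\|$, such that $K$ is a classical obstacle with $C^{1,1/4}$ boundary whenever $\alpha\ge\alpha_0$.
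\end{thrm}
\begin{proof}
Put $\mu=\mu_0\alpha^2$, and define the compact sets
\[
S=\{x\in\sigma(\T):\ e(x,\rho)\ge\mu\rho\ \text{ for all }\rho\le r_2\},\qquad\Sigma=\sigma^{-1}(S).
\]

\step{1}{Regularity off $\Sigma$}
If $t_0\notin\Sigma$, Lemma \ref{epsreg} applies with one radius $\rho$ to all $t$ near $t_0$. Let $\xi$ be a unit vector in the direction of $\sigma(t+r)-\sigma(t-r)$. Since $|\sigma'|\le1$,
\[
\int_{t-r}^{t+r}|\sigma'-\xi|^2\le2X(t,r)\le c\rho^{-1/2}r^{3/2}.
\]
By Campanato's criterion, $\sigma'\in C^{0,1/4}$ near $t_0$. Dividing by $r$ and letting $r\to0$ gives $|\sigma'|=1$.

\step{2}{Blow-up at a point $x\in S$}
Let $d_n\to0$, and let $\psi$ be the stream function of $w$. With $z$ as in Lemma \ref{decay}(ii), put
\[
\psi_n(y)=d_n^{-3/2}\psi(x+d_ny),\qquad z_n(t,\omega)=z(t+\log d_n,\omega).
\]
By \eqref{lin} and Lemma \ref{circ}, $z_n$ is bounded in $H^2(I\times\mathbb S^1)$ for each bounded interval $I$. By Lemma \ref{decay}(ii), $\partial_tz_n\to0$ in $H^1(I\times\mathbb S^1)$ and $\int_IQ(z_n)\,dt\to0$. So a subsequence converges, weakly in $H^2_{loc}$ and strongly in $H^1_{loc}$, to a function $z_\infty\in H^2(\mathbb S^1)$ of $\omega$ alone. The limit $\psi_\infty=|y|^{3/2}z_\infty$ of $\psi_n$ is $C^1$ away from the origin.

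Let $y\ne0$ be an accumulation point of a sequence $y_n\in(K-x)/d_n$. Lemma \ref{circ} and \eqref{lin} give $\int_{B_s(y_n)}|\nabla\psi_n|^2\le cs^3$. Passing to the limit and then letting $s\to0$, we get $\nabla\psi_\infty(y)=0$. Thus the polar angle of $y$ is a double zero of $z_\infty$. Such points $y$ exist, because $K$ meets $\partial B_{d_n}(x)$. Therefore
\[
0\le|I|\,Q(z_\infty)\le\liminf_n\int_IQ(z_n)\,dt=0 .
\]
Hence $z_\infty$ has the form \eqref{tip}. Moreover, the $L^2$ norms of $\partial_\omega^2z_n$ converge to that of $z_\infty''$, so $\psi_n\to\psi_\infty$ strongly in $H^2_{loc}(\mathbb R^2\setminus\{0\})$.

If $z_\infty=0$, then for every $s\in(0,1)$,
\[
\mu d_n\le e(x,d_n)\le e(x,sd_n)+o(d_n)\le csd_n+o(d_n),
\]
which is impossible. So $z_\infty$ has exactly one double zero, and all the points $y$ lie on one ray. As the sequence $d_n$ was arbitrary, $x$ is a cusp.

\step{3}{The set $S$ is finite}
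The coefficients in \eqref{tip} are bounded by $c$, so $|\nabla^2\psi_\infty|\le c$ on $\{\frac12<|y|<2\}$. For fixed $s<\frac12$, the strong convergence gives $e(y,sd_n)\le(cs^2+o(1))d_n$, uniformly for $|y-x|=d_n$. Fix $s$ with $cs<\mu$. Since $d_n$ was arbitrary,
\begin{equation}\label{near}
e(y,s|y-x|)<\mu s|y-x|\qquad\text{for all $y\ne x$ close to $x$.}
\end{equation}
So every point of the compact set $S$ is isolated.

\step{4}{The set $\Sigma$ is finite}
Suppose that $\sigma^{-1}(x)$ is infinite for some $x\in S$. This closed set contains no interval, so its complement has components $I_n$ with $|I_n|\to0$. Let $d_n=\max_{I_n}|\sigma-x|$, attained at $t_n$. Then $0<d_n\to0$. By \eqref{near} and Lemma \ref{epsreg}, there is a fixed small $\lambda\in(0,s)$ such that $X(t_n,\lambda d_n)\le\lambda d_n/2$ for large $n$. The two points $\sigma(t_n\pm\lambda d_n)$ are thus at least $\frac32\lambda d_n$ apart.

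On the other hand, $t_n\pm\lambda d_n\in I_n$, so the distances of these points from $x$ lie in $[(1-\lambda)d_n,d_n]$. By Step 2, both points are within $o(d_n)$ of one ray from $x$. They are therefore at most $\lambda d_n+o(d_n)$ apart. This contradiction proves (i).

\step{5}{Large $\alpha$}
Take $\alpha_*=1$. For large $\alpha$, \eqref{lin} shows that Lemma \ref{epsreg} applies at every point with $\rho=r_2$. By Step 1, $\|\sigma\|_{C^{1,1/4}(\T)}\le c$ and $|\sigma'|=1$.

Suppose that there are $\alpha_n\to\infty$, forces as in the statement, and optimal obstacles $K_n$ with non-injective boundary curves. Here $P_0=2\sqrt{\pi m}$, so $P(K_n)\to2\sqrt{\pi m}$ by \eqref{osc}. After rescaling to a common period, a subsequence of the curves converges in $C^1$. The limit has constant speed and length $2\sqrt{\pi m}$, and by Lemma \ref{comp} its signed area is $m$. By the equality case of the isoperimetric inequality for closed curves, it is a circle traversed once. Curves that are $C^1$-close to it are injective, which is a contradiction. Hence $\sigma$ is a Jordan curve for large $\alpha$, and it bounds $K$ by Lemma \ref{comp}.
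\end{proof}

\begin{crllr}\label{cor}
Let $D_0$ contain a disc of area $m$. In each of the following cases, problem \eqref{prob} posed over all classical obstacles has a solution, and every solution has a $C^{1,1/4}$ boundary.

(i) Condition \eqref{U} holds on $\Oad$, and $\alpha$ is large enough.

(ii) The data $\nu$, $g_0$, $f_0$ and $\varepsilon>0$ are arbitrary, $\alpha$ is large enough, and $f$ is a suitable force, depending on $\alpha$, with $\|f-f_0\|\le\varepsilon$.
\end{crllr}
\begin{proof}
Parts (iii) and (i) of Proposition \ref{calm} give a calmness constant independent of $\alpha\ge1$. By Theorems \ref{exist} and \ref{main}(ii), the minimum over $\Oad$ is attained, and only at $C^{1,1/4}$ classical obstacles.
\end{proof}

\subsection{The optimality condition}
Let $\Gamma$ be the set of points of $\sigma(\T\setminus\Sigma)\cap\operatorname{int}D_0$ that have only one preimage. Near such a point, $\sigma(\T)$ is a $C^{1,1/4}$ graph. The winding number jumps across it, so $K$ lies on exactly one side. Let $n$ be the outer normal of $\Omega$ on $\Gamma$, and let $\kappa=\dive_\Gamma n$.

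\begin{prpstn}\label{smooth}
Let $f\in C^\infty(\overline D)^2$ be calm, and let $(K,u)$ be an optimal pair with $u$ nondegenerate. Let $v\in V(K)$ solve $\cL_u(\varphi,v)=-\gamma(\nabla\times u,\nabla\times\varphi)$ for all $\varphi\in V(K)$. Then $\Gamma$ is of class $C^\infty$, and
\begin{equation}\label{EL}
\alpha\kappa+\frac\gamma2|\nabla\times u|^2+\nu\,\partial_nu\cdot\partial_nv\quad\text{is constant on }\Gamma .
\end{equation}
\end{prpstn}
The expression in \eqref{EL} is the shape gradient of \cite[Theorem 3.6]{SN}, because the tangential component of $\partial_nu$ on $\Gamma$ is $\nabla\times u$.
\begin{proof}
We use the local boundary estimates for the Stokes system with zero Dirichlet data \cite{GM}, \cite[Chapter IV]{Ga}. Applied to the equations of $u$ and $v$ with smooth $f$, they show the following: where $\Gamma$ is $C^{j,1/4}$, $j\ge1$, both velocities are $C^{j,1/4}$ and their pressures are $C^{j-1,1/4}$ up to $\Gamma$.

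Assume $\Gamma\ne\emptyset$, and choose an open $U\subset\operatorname{int}D_0$ with $U\cap\sigma(\T)=\Gamma$. Let $\theta,\theta_0\in C_c^\infty(U)^2$ satisfy $\int_\Gamma\theta\cdot n=0$ and $\int_\Gamma\theta_0\cdot n=1$. There is a smooth function $s(t)=O(t^2)$ such that $T_t=\mathrm{id}+t\theta+s(t)\theta_0$ preserves $|K|$. Since $|\sigma'|=1$ a.e., the curves $\sigma_n$ that define $\sigma$ converge strongly in $H^1(\T)$. Correcting the areas of $T_tK_n$ by means of $\theta_0$, we find that $T_tK\in\Oad$ and that $P(T_tK)$ is at most the length of $T_t\circ\sigma$. Equality holds at $t=0$.

After the Piola transform, the implicit function theorem gives a differentiable branch of flows $u_t$ around $T_tK$ with $u_0=u$. Let
\[
\ell=-\tfrac\gamma2|\nabla\times u|^2-\nu\nabla u:\nabla v-\tfrac12\big[(u\cdot\nabla)u\cdot v-(u\cdot\nabla)v\cdot u\big]+f\cdot v .
\]
By the state and adjoint equations, $J':=\frac{d}{dt}J(u_t)|_{t=0}$ is the derivative of $\int\ell$ along the pairs $(u^{T_t},v^{T_t})$. This derivative is linear in $\theta$, so we may compute it for $\theta$ supported in a small disc. There we add to $\ell$ the pressure terms $p\dive v+q\dive u$, which vanish along these pairs. The state and adjoint systems are then the Euler--Lagrange equations of $\ell$. The material derivatives $(\nabla\theta-\dive\theta)u$ and $(\nabla\theta-\dive\theta)v$ vanish on $\Gamma$, so they do not contribute. We are left with
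\[
J'=\int_\Omega\big[\ell\dive\theta-\ell_{\nabla u}:\nabla u\nabla\theta-\ell_{\nabla v}:\nabla v\nabla\theta+(\nabla f\,\theta)\cdot v\big].
\]
The integrand is the divergence of $\ell\theta-\ell_{\nabla u}^\top\nabla u\,\theta-\ell_{\nabla v}^\top\nabla v\,\theta$, and this field is continuous up to $\Gamma$. On $\Gamma$ we have $u=v=0$, $\nabla u=\partial_nu\otimes n$ and $\nabla v=\partial_nv\otimes n$. Hence
\[
J'=\int_\Gamma\Big(\frac\gamma2|\nabla\times u|^2+\nu\,\partial_nu\cdot\partial_nv\Big)\theta\cdot n .
\]
Optimality gives $\alpha\int_\Gamma\dive_\Gamma\theta+J'=0$, which is the weak form of \eqref{EL}. So if $\Gamma$ is $C^{j,1/4}$, its curvature is $C^{j-1,1/4}$, and $\Gamma$ is $C^{j+1,1/4}$. Induction from $j=1$ completes the proof.
\end{proof}

\section{Conclusion}\label{s4}
For one obstacle in a convex design region, the relaxed problem is solvable without the cone property and without smallness of the data. For calm forces, regularity follows from optimality. Table \ref{tab} compares the results.

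\begin{table}[h]
\caption{Hypotheses and conclusions.}\label{tab}
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Result&Competitors&Data&Optimal obstacle\\\hline
\cite[Thm.~2.6]{SN}&uniform cone property&small&exists\\\hline
Thm.~\ref{exist}&$\Oad$&arbitrary&exists\\\hline
Thm.~\ref{main}(i)&$\Oad$&calm&$C^{1,1/4}$ curve off finitely many cusps\\\hline
Thm.~\ref{main}(ii)&$\Oad$, containing a disc&calm, $\alpha\ge\alpha_0$&$C^{1,1/4}$ Jordan domain\\\hline
\end{tabular}
\end{table}

Three questions remain open. We do not know whether the regularity theorem holds for forces that are not calm. We have not shown that cusps actually occur. Finally, we do not expect the exponent $1/4$ to be optimal at points where the boundary touches itself or $\partial D_0$.

\appendix
\section{Proof of Lemma \ref{hopf}}\label{appA}
We use Hopf's cut-off, as in \cite[Lemma IV.2.3]{GR}. Let $d=\min\{x_1,x_2,H-x_2\}$. For $w\in V$,
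\begin{equation}\label{hardy}
\int_D\frac{|w|^2}{d^2}+\int_{\Gout}\frac{|w|^2}{d}\le c\|\nabla w\|^2 .
\end{equation}
The first term is bounded by Hardy's inequality. For the second, integration along diagonals gives
\[
|w(L,s)|^2\le2s\int_0^s|\nabla w(L-s+\tau,\tau)|^2d\tau
\]
for a.e.\ small $s$. We divide by $s$ and integrate. The upper corner is treated likewise, and the trace theorem covers the rest of $\Gout$.

Write $g_0=\nabla^\perp\psi_0$, with $\psi_0\in H^2(D)\subset L^\infty(D)$. For $\varepsilon<r_0$, choose a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $|\vartheta'(s)|\le\varepsilon/s$. Put
\[
\Theta=1-(1-\vartheta(x_1))(1-\vartheta(x_2))(1-\vartheta(H-x_2)),\qquad g=\nabla^\perp(\Theta\psi_0).
\]
Then $g\in g_0+V$, $g=0$ on $D_1$, and $|g|\le c\varepsilon/d+|g_0|\chi_{\{d<\varepsilon\}}$. We have
\[
b(w;g,w)=\frac12\int_{\Gout}(w\cdot n)(g\cdot w)-((w\cdot\nabla)w,g).
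\]
By \eqref{hardy} and the Sobolev and trace embeddings,
\[
|b(w;g,w)|\le c\big(\varepsilon+\|g_0\|_{L^4(\{d<\varepsilon\})}+\|g_0\|_{L^2(\Gout\cap\{d<\varepsilon\})}\big)\|\nabla w\|^2 .
\]
The factor in parentheses tends to zero with $\varepsilon$.\qed

\section{Proof of Lemma \ref{decay}}\label{appB}
Rescaling $B_r(x)$ to $B_1(0)$ preserves the Dirichlet integral of $v$ and multiplies $\|F\|_{7/4}$ by $r^{6/7}$. So let $x=0$, $r=1$ and
\[
N=\int_{B_1}|\nabla v|^2+\|F\|_{7/4}^2 .
\]
We may assume $\rho\le\frac12$. Let $\lambda_*=\frac12$ for (i) and (ii), and $\lambda_*=\frac34$ for (iii). For (i) and (iii) it suffices to show that $\int_{B_\rho}|\nabla v|^2\le c\rho^{2\lambda_*}N$. All circles $\partial B_s$ with $s<1$ meet $K$, so Lemma \ref{circ} applies to them.

\step{1}{A weighted identity}
Let $t=\log|y|$, and let $\omega$ be the polar angle. We have $\Delta(e^t\xi)=e^{-t}(\xi_{tt}+2\xi_t+\xi_{\omega\omega}+\xi)$. For compactly supported $\xi,\tilde\xi\in H^2(\mathbb R\times\mathbb S^1)$, integration by parts gives
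\begin{equation}\label{polar}
\int\Delta(e^t\xi)\Delta(e^t\tilde\xi)\,dy=\iint\big[\xi_{tt}\tilde\xi_{tt}+2\xi_{t\omega}\tilde\xi_{t\omega}+2\xi_t\tilde\xi_t+(\xi_{\omega\omega}+\xi)(\tilde\xi_{\omega\omega}+\tilde\xi)\big].
\end{equation}
For a small absolute constant $\varepsilon>0$, put $W=(e^{\varepsilon t}+\rho^\varepsilon)^{\lambda_*/\varepsilon}$ and $\lambda=W'/W$. Then
\[
0\le\lambda\le\lambda_*,\qquad0\le\lambda'\le\varepsilon(\lambda_*-\lambda),\qquad\lambda\le\lambda_*/2\ \text{ for }t\le\log\rho .
\]
Let $\zeta\in C_c^\infty(B_1)$ be radial and equal to $1$ on $B_{1/2}$. In this appendix we write
\[
z=\frac{\zeta\psi}{e^tW},\qquad I=\int\Delta(\zeta\psi)\,\Delta(W^{-2}\zeta\psi)\,dy .
\]
Take $\xi=Wz$ and $\tilde\xi=z/W$ in \eqref{polar}. The integrand becomes
\[
(z_{tt}+\lambda^2z)^2-(2\lambda z_t+\lambda'z)^2+2(z_{t\omega}^2-\lambda^2z_\omega^2)+2(z_t^2-\lambda^2z^2)+(z_{\omega\omega}+z)^2 .
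\]
Integrating the terms $2\lambda^2zz_{tt}$ and $2zz_{\omega\omega}$ by parts, we obtain
\begin{equation}\label{id}
I=\int\mathcal M(t)\,dt-\iint\big(8\lambda\lambda'zz_t+\lambda'^2z^2\big),
\end{equation}
where
\[
\mathcal M=\int_0^{2\pi}\big[z_{tt}^2+2z_{t\omega}^2+(2-6\lambda^2)z_t^2+z_{\omega\omega}^2-2(1+\lambda^2)z_\omega^2+(1-\lambda^2)^2z^2\big]d\omega .
\]
This computation is valid when $\psi$ vanishes near $K$. For fixed $\rho$, Lemma \ref{circ} shows that both sides of \eqref{id} are continuous on $V(K)$, so the identity holds in general, with $z\in H^2(\mathbb R\times\mathbb S^1)$. For the same reason, $\varphi=\nabla^\perp(\zeta^2W^{-2}\psi)$ belongs to $V(K)$.

\step{2}{The upper bound}
We test the equation with $\varphi$. The quantities $I$ and $(\nabla v,\nabla\varphi)=\int\Delta\psi\,\Delta(\zeta^2W^{-2}\psi)$ differ by an integral over $B_1\setminus B_{1/2}$, which is bounded by $cN$ uniformly in $\rho$.

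Let $n_j$ be the $H^2$ norm of $z$ on $(-j-1,-j)\times\mathbb S^1$. We have $|\varphi|\le ce^{-\lambda_*t}(|z|+|z_t|+|z_\omega|)$. By the Sobolev embedding, the $L^{7/3}$ norm of $\varphi$ on the corresponding annulus is at most $ce^{(\lambda_*-6/7)j}n_j$. Since $\frac67-\frac34>\frac1{10}$,
\begin{equation}\label{up}
I\le cN+cN^{1/2}\sum_{j\ge0}e^{-j/10}n_j .
\end{equation}

\step{3}{Proof of (i) and (ii)}
The last three terms of $\mathcal M$ add up to
\begin{equation}\label{Ql}
Q(z)+\Big(\frac14-\lambda^2\Big)\int_0^{2\pi}\Big[2z_\omega^2+\Big(\frac74-\lambda^2\Big)z^2\Big]d\omega ,
\end{equation}
and $Q(z)\ge0$ for a.e.\ $t$ by Lemma \ref{circ}. Let $\lambda_*=\frac12$ and $\varepsilon=\frac1{10}$. Then $\lambda'^2\le\varepsilon^2(\frac14-\lambda^2)$, and the last integrand in \eqref{id} is at most $\frac14z_t^2+17\lambda'^2z^2$. Consequently,
\[
4I\ge\mathcal D:=\int Q(z)\,dt+\iint\Big[z_t^2+z_{tt}^2+z_{t\omega}^2+\Big(\frac14-\lambda^2\Big)(z^2+z_\omega^2)\Big].
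\]
Since $z=0$ at $t=0$, integration in $t$ gives $\int(z^2+z_\omega^2)\,d\omega\le|t|\mathcal D$. Also $\int z_{\omega\omega}^2\,d\omega\le Q(z)+\frac52\int z_\omega^2\,d\omega$. Hence $n_j^2\le c(1+j)\mathcal D$, and \eqref{up} yields $\mathcal D\le cN$.

On $\{t<\log\rho\}$ we have $\lambda\le\frac14$, so $\mathcal D$ controls the full $H^2$ norm of $z$ there. In the same region, $W\le c\rho^{\lambda_*}$. Therefore
\begin{equation}\label{fin}
\int_{B_\rho}|\nabla v|^2\le c\rho^{2\lambda_*}\|z\|^2_{H^2(\{t<\log\rho\})}\le c\rho^{2\lambda_*}N ,
\end{equation}
which proves (i). As $\rho\to0$, $W\to e^{t/2}$ locally uniformly with all derivatives. Fatou's lemma, applied to $\mathcal D\le cN$, gives (ii).

\step{4}{Proof of (iii)}
Let $\lambda_*=\frac34$. On almost every balanced circle, $z$, $z_t$ and $z_\omega$ vanish at the ends of two complementary arcs of angle at most $1.1\pi$. In particular, $z_\omega$ has mean zero on each arc. The inequalities of Poincar\'e and Wirtinger give
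\[
\int z^2\le1.21\int z_\omega^2,\qquad\int z_t^2\le1.21\int z_{t\omega}^2,\qquad\int z_\omega^2\le0.3025\int z_{\omega\omega}^2 .
\]
Moreover, $1.21(6\lambda^2-2)<1.7$ and $0.605(1+\lambda^2)<0.95$. Hence
\[
\mathcal M\ge c_2\int_0^{2\pi}\big(z^2+z_t^2+z_\omega^2+z_{tt}^2+z_{t\omega}^2+z_{\omega\omega}^2\big)d\omega
\]
for a.e.\ $t\in(\log\rho,0)$, with an absolute constant $c_2>0$. For $t<\log\rho$ we have $\lambda\le\frac38$, and the same bound follows from \eqref{Ql}.

Since $\lambda'\le\varepsilon$, the last integral in \eqref{id} is absorbed when $\varepsilon$ is small. Thus $\|z\|_{H^2}^2\le cI$, and \eqref{up} gives $\|z\|_{H^2}^2\le cN$. We conclude as in \eqref{fin}.\qed

\end{document}
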